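\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\Pc{\mathcal{P}}
\def\Nc{\mathcal{N}}
\def\KL{\mathrm{KL}}

\begin{document}
\title{Adaptive Shortest-Path Routing with Logarithmic Regret under Arbitrary Finite-Mean Link Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive routing when the link delays have unknown distributions and only end-to-end delays are observed. Liu and Zhao obtained regret $O(md^3\log T)$ for a network with $m$ links and a path set of dimension $d$, given light tails, known tail parameters and a known bound on the gap. We show that for nonnegative costs all three requirements can be dropped: a policy that is given only the graph has logarithmic regret whenever the means are finite. For independent links, the coefficient of $\log T$ is linear in $d$, however heavy the tails are. Our finite-time bound on this coefficient is worst-case optimal up to logarithmic factors, and on acyclic networks it is attained in polynomial time. Asymptotically, a second policy removes the logarithmic factors. For arbitrarily dependent links and a unique best path, we attain the exact optimal leading constant over the class of all finite-mean distributions.
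\end{abstract}

\section{Introduction}

A source sends one packet per time slot to a destination, along a path of its choice. The links have random nonnegative costs, such as delays, that are i.i.d.\ over time. The source sees only the sum of the costs along the chosen path. Its regret is its expected excess cost over a source that knows the best path. We ask what must be known about the cost distributions to keep the regret logarithmic in time and polynomial in the network size.

\subsection{Online Learning without Tail Information}

The main theorem of Liu and Zhao~\cite{LZ} gives regret $O(md^3\log T)$. It assumes light tails, and its policy is tuned with the tail parameters and a lower bound on the gap $\Delta$ between the best and second-best mean costs. Without this knowledge their bound is superlogarithmic. With only a $q$th moment it is $O(dT^{1/q})$.

We assume only that the costs are nonnegative and have finite means. Our bounds use a tail scale $H(\cdot)$, defined in Section~\ref{sec:problem}, that is finite for every such distribution. To illustrate them, suppose that each path has mean at most $\mu_{\max}$ and $q$th absolute central moment at most $\sigma^q$, where $q\in(1,2]$. None of $q,\sigma,\mu_{\max},\Delta,T$ is known to the policy.
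\begin{itemize}
\item For independent links, Theorem~\ref{thm:main} gives, for all $T\ge2$, regret
\begin{equation}\label{eq:intro}
\tilde O\Big(d\,\big[1+\mu_{\max}+(\sigma^q/\Delta)^{1/(q-1)}\big]\,(\log T+d)\Big).
\end{equation}
The hidden logarithms do not involve $T$. The policy runs in polynomial time on acyclic networks. A variant has logarithmic regret under arbitrary dependence among the links.
\item For dependent links, Theorem~\ref{thm:exact} determines the smallest possible coefficient of $\log T$ on each instance and attains it.
\item For independent links, Theorem~\ref{thm:linear} shows that the worst-case coefficient is $\Theta(dH(\Delta/4))$.
\end{itemize}
The last two results are asymptotic, assume a unique best path, and do not come with efficient policies. Nonnegativity is the one assumption that~\cite{LZ} does not make. Some information about the lower tail is unavoidable, since distribution-oblivious policies cannot have logarithmic regret even on parallel links~\cite{ANKJ}.

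The difficulty is as follows. Samples of a nonnegative variable can certify a lower bound on its mean, but not an upper bound, because a rare large delay may not have appeared yet. Interpolating a path from basis paths uses negative coefficients, and so seems to need upper bounds. We interpolate a different quantity, which lies below the mean and can be estimated with confidence. We then eliminate paths reversibly, since the cost of the apparent best path is never certified.

\subsection{Applications}

In cognitive radio and ad hoc networks, the delay of a link includes waiting for other users and retransmitting lost packets. Its tail depends on traffic that the source does not control, so a valid moment bound is hard to supply in advance. Nonnegativity, in contrast, is automatic.

\subsection{Related Work}

For known light tails, the bound of~\cite{LZ} has since been improved. Lattimore and Szepesv\'ari~\cite{LS17} attained the optimal constant for Gaussian linear bandits. Talebi et al.~\cite{Talebi} studied geometric link delays. Ito et al.~\cite{Ito} gave efficient policies for bounded costs on acyclic graphs, with a coefficient of $\log T$ given by a sum of inverse link gaps.

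Heavy-tailed bandits with a known moment bound were treated in~\cite{BCL}. For linear bandits, the closest gap-dependent result is by Zhao, Ito and Li~\cite{ZIL}. Given $q$ and a bound $u$ on the raw $q$th moments, their regret on a path set $\Pc$ is
\[O\big(d^{\,q/(2q-2)}(u/\Delta)^{1/(q-1)}\log|\Pc|\,\log T\big).\]
Here $\log|\Pc|$ can be of order $d$, and the exponent of $d$ diverges as $q\downarrow1$. Tajdini, Scarlett and Jamieson~\cite{TSJ} obtained worst-case regret $\tilde O(d^{3/2-1/q}T^{1/q})$, also with known parameters. Both papers allow more general noise than ours. For independent nonnegative links, \eqref{eq:intro} improves the first bound, and the same policy improves the leading term of the second to $\tilde O(d^{2-2/q}T^{1/q})$ when $q<2$.

For unstructured bandits, one-sided information is already known to suffice. Honda and Takemura~\cite{HT} attain the optimal constant for semi-bounded rewards under a moment generating function condition. Genalti et al.~\cite{GMGM} adapt to unknown moments under a sign condition. Do and Nguyen~\cite{DN} obtain logarithmic regret from a first moment and a one-sided condition. Applied to routing, these bounds grow with $|\Pc|$. We know of no earlier bound that is logarithmic in $T$ and polynomial in the network size without knowledge of the upper tail.

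Several tools are borrowed. Exploration through spanners is due to~\cite{AK,HK}, and phased elimination is standard~\cite{LS20}. The swap argument in Lemma~\ref{lem:design}(a) is from~\cite{BMV}. Lemma~\ref{lem:design}(b) uses the link-minus-vertex identity of Maiti et al.~\cite{Maiti} and leverage sampling as in~\cite{SS}. Additivity of cumulant generating functions was used for delay tomography in~\cite{SH}. The lower bound in Theorem~\ref{thm:exact} follows Graves and Lai~\cite{GL}, and the pattern of estimating, testing and falling back follows~\cite{LS17,DM}.

\section{Problem Statement}\label{sec:problem}

Let $\Pc\subset\{0,1\}^m$ be the set of simple paths from $s$ to $r$ in a directed graph with $m$ links, each lying on such a path. Let $d$ be the dimension of the span of $\Pc$. The link cost vectors $W(t)\in[0,\infty)^m$ are i.i.d.\ with an unknown law $\nu$ and finite mean $\theta$. We call the links \emph{independent} if $\nu$ is a product law. The cost $C(p)=W\cdot p$ of a path has law $\nu_p$ and mean $\mu_p$.

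Write $\mu^*$ and $\mu_{\max}$ for the smallest and largest path means, and put $\Delta_p=\mu_p-\mu^*$. We assume that some $\Delta_p$ is positive and let $\Delta$ be the smallest positive one. At time $t$ a policy chooses $p_t$ and observes only $W(t)\cdot p_t$. Its regret is $R(T)=\E\sum_{t\le T}\Delta_{p_t}$.

\begin{definition}
Let $D_p=C(p)-\mu_p$. For $\epsilon>0$, the \emph{tail scale} $H(\epsilon)$ is the smallest $B\ge\max\{1,\mu_{\max}\}$ such that $\E\min\{D_p^2/B,|D_p|\}\le\epsilon$ for all $p\in\Pc$.
\end{definition}

By dominated convergence, $H(\epsilon)$ is always finite. If $\E|D_p|^q\le\sigma^q$ for all $p$, with $q\in(1,2]$, then $\min\{D^2/B,|D|\}\le|D|^q/B^{q-1}$ gives
\begin{equation}\label{eq:moment}
H(\epsilon)\le\max\{1,\ \mu_{\max},\ (\sigma^q/\epsilon)^{1/(q-1)}\}.
\end{equation}

For $B>0$ define
\[\psi_B(p)=-B\log\E e^{-C(p)/B}.\]
Jensen's inequality gives $\psi_B(p)\le\mu_p$. For independent links, $\psi_B$ is a sum over the links of $p$, so it extends to a linear function. For $B\ge4H(\epsilon)$ and any $1$-Lipschitz $y:[0,\infty)\to[0,1]$, every path satisfies
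\begin{equation}\label{eq:facts}
\mathrm{Var}\,y(C(p)/B)\le\frac\epsilon B,\quad
\E(C(p)-B)_+\le\epsilon,\quad
\E e^{-C(p)/B}>\frac34,\quad
\psi_B(p)\ge\mu_p-\epsilon.
\end{equation}
To see this, put $z=D_p/B\ge-1/4$, so that $\E\min\{z^2,|z|\}\le\epsilon/B$. The variance is at most $\E\min\{z^2,1\}$. The event $C(p)>B$ implies $D_p\ge H(\epsilon)$ and $D_p\ge C(p)-B$, which gives the second bound. The third follows from Jensen's inequality, and the fourth from $e^{-z}-1+z\le\min\{z^2,|z|\}$ for $z\ge-1$.

\section{Adaptive Routing without Prior Knowledge}

\subsection{Exploration Paths}

The policy maintains an \emph{active set} $A$. On a general graph, $A$ is a subset of $\Pc$.

On an acyclic graph, we first contract the outgoing link of every internal vertex of out-degree one. This maps paths linearly and bijectively to paths, and preserves nonnegativity of the costs and linearity of $\psi_B$. If $n_0$ internal vertices remain, then $m>2n_0$ and $d=m-n_0$, so $m<2d$. The active set is then a polytope of unit $s$--$r$ flows, described by linear inequalities. We keep it \emph{pruned}: while some link has $0<\max_{g\in A}g_e<1$, we add the constraint $g_e=0$. Pruning never removes a path from $A$.

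\begin{definition}
A \emph{$K$-design} for $A$ is a list of paths $x_1,\dots,x_K$ and a linear map $a$ such that $g=\sum_ia_i(g)x_i$ and $\|a(g)\|_2\le1$ for all $g\in A$.
\end{definition}

Let $\Gamma(A)=\max_{g\in A}\theta\cdot g-\mu^*$ if this number is at least $\Delta$, and let $\Gamma(A)=0$ otherwise.

\begin{lemma}\label{lem:design}
(a) Every nonempty $A\subset\Pc$ has a $2d$-design whose paths lie in $A$. The same holds for any finite set of vectors spanning at most $d$ dimensions.

(b) On an acyclic graph, let $K=\lceil48m\log(4m)\rceil=O(d\log 2d)$. For any nonempty pruned $A$, a random $K$-design can be drawn in expected polynomial time, without knowing $\theta$, such that $\E\Delta_{x_i}\le8\Gamma(A)$ for each $i$.
\end{lemma}
\begin{IEEEproof}
(a) Work in the span of $A$, of dimension $d'\le d$. Choose $x_1,\dots,x_{2d}\in A$ to maximize the determinant of $M=\sum_ix_ix_i^\top$. Replacing $x_i$ by $p\in A$ multiplies it by
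\[(1-x_i^\top M^{-1}x_i)(1+p^\top M^{-1}p)+(x_i^\top M^{-1}p)^2\le1.\]
Summing over $i$ gives $p^\top M^{-1}p\le d'/(2d-d'+1)\le1$. Take $a_i(p)=x_i^\top M^{-1}p$.

(b) \emph{A covering flow.} Let $E_A$ be the set of links used by $A$. For $e\in E_A$, choose $g^e\in A$ with $g^e_e=1$, and let $f$ be the average of these flows. While some $g\in A$ has $\sum_{e\in E_A}g_e/f_e>4m$, replace $f$ by $(1-\frac1{4m})f+\frac1{4m}g$. Each step multiplies $\prod_{e\in E_A}f_e\in[m^{-m},1]$ by at least $2(1-\frac1{4m})^m\ge\frac32$, so there are $O(m\log m)$ steps. The flow $F=mf+\sum_eg^e$ has value at most $2m$ and satisfies
\begin{equation}\label{eq:cover}
F_e\ge1\quad(e\in E_A),\qquad \sum_{e\in E_A}g_e/F_e\le4\quad(g\in A).
\end{equation}
For each internal vertex $v$ of $E_A$, add auxiliary links $s\to v$ and $v\to r$, each carrying flow equal to the degree $b_v$ of $v$ in $E_A$. The enlarged flow, still called $F$, has value $Q\le4m$ and uses $m'\le2m$ links. Let $F_v$ be its flow through $v$.

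Let $\pi$ be $Q$ times the law of the path that leaves each vertex along a link $e$ with probability proportional to $F_e$. Then $\pi\{x\ni e\}=F_e$ and $\pi\{x\ni v\}=F_v$. Given that $x$ visits $v$, its parts before and after $v$ are independent, and the earlier part follows the reversed chain. Put $\lambda(x)=\sum_{e\in x}1/F_e$ and $\Sigma=\sum_x\pi(x)xx^\top$. We claim that, for every path $p$ and link $e$ of the enlarged graph,
\begin{equation}\label{eq:lev}
p^\top\Sigma^+p\le\lambda(p),\qquad \E_\pi[\lambda(x)\mid e\in x]\le3.
\end{equation}
For the first inequality, define the linear function
\[z\cdot x=\sum_{e\in p}\frac{1\{e\in x\}}{F_e}-\sum_{\text{internal }v\in p}\frac{1\{v\in x\}}{F_v}.\]
Then $\Sigma z=\sum_e\E_\pi[x\mid e\in x]-\sum_v\E_\pi[x\mid v\in x]=p$, because the expected prefixes and suffixes cancel. Hence $p^\top\Sigma^+p=z\cdot p\le\lambda(p)$.

For the second, consider the link by which $x$ leaves an internal vertex $v$. Its expected contribution to $\lambda$ is the enlarged out-degree of $v$ divided by $F_v$. This is at most $b_v/F_v$, the probability of taking the auxiliary link to $r$. A path takes at most one such link, so the links after $e$ contribute at most $1$ in expectation. By reversal, so do the links before $e$. Finally $1/F_e\le1$.

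\emph{Sampling.} Let $S=Q+m'\le6m$. Draw $K$ independent paths from the law $\tilde\pi=(1+\lambda)\pi/S$. This law is a mixture of $\pi/Q$ and the laws $\pi(\cdot\mid e\in x)$, so it is easy to sample. On the range of $\Sigma$, the matrices $\Sigma^{-1/2}xx^\top\Sigma^{-1/2}/(1+\lambda(x))$ have mean $I/S$ and, by~\eqref{eq:lev}, norm at most $1$. By the matrix Chernoff bound~\cite[Thm.~1.1]{Tropp}, their sum has smallest eigenvalue below $K/(2S)$ with probability at most $m'e^{-K/(8S)}\le1/2$. Thus $M=\sum_ix_ix_i^\top\succeq4\Sigma$ with probability at least $1/2$. The matrix $\Sigma$ is computable by dynamic programming, and we redraw until this event occurs.

Put $a_i(g)=x_i^\top M^+g$. Decomposing $g\in A$ into paths and using convexity, \eqref{eq:lev} and~\eqref{eq:cover}, we get
\[\|a(g)\|_2^2=g^\top M^+g\le\tfrac14g^\top\Sigma^+g\le1.\]
For each $v$, independently draw a path $P_v$ from a path decomposition of some $g^e$ with $e$ incident to $v$. It passes through $v$. Replace the two auxiliary links at $v$ by the corresponding parts of $P_v$. This linear map fixes $A$ and, by acyclicity, sends paths to paths. It therefore yields a $K$-design.

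\emph{Cost.} For $e=(u,v)$, let $\rho_e=\theta_e+\mathrm{dist}_\theta(v,r)-\mathrm{dist}_\theta(u,r)\ge0$, so that $\Delta_p=\sum_{e\in p}\rho_e$. Suppose first that $\Gamma(A)=0$. Then each decomposition of $g^e$ contains an optimal path, so $\rho$ vanishes on $E_A$ and all $x_i$ are optimal. Otherwise, give each auxiliary link the total $\rho$ of its replacement. Then $\E\sum_e\rho_eF_e\le Q\Gamma(A)$. By~\eqref{eq:lev}, $\tilde\pi\{x\ni e\}\le4F_e/Q$, so a sample from $\tilde\pi$ has expected gap at most $4\Gamma(A)$. Conditioning on $M\succeq4\Sigma$ at most doubles this.
\end{IEEEproof}

\subsection{Lower Confidence Functions}

Time is divided into epochs of lengths $4,16,256,\dots$, each the square of the previous one. In an epoch of length $\bar T$, let $L=\lceil2K+3\log\bar T+2\rceil$. The \emph{scales} are $B=1,2,4,\dots,2^{\bar T}$.

An \emph{experiment of size $N\ge128$} on $A$ draws a $K$-design and uses each $x_i$ in $NL$ slots. Let $y(z)=e^{-z}$ in the version of the policy for independent links, and $y(z)=\min\{z,1\}$ in the version for dependent links. For each scale $B$, let $\hat u_i$ and $\hat s_i^2$ be the sample mean and unbiased sample variance of $y(C(x_i)/B)$. The scale is \emph{accepted} if all $\hat s_i\le3/\sqrt N$ and, in the independent version, all $\hat u_i\ge1/2$. For an accepted scale, define
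\begin{align*}
\ell_B(g)&=-B\sum_ia_i(g)\log\hat u_i-51B/N&&\text{(independent)},\\
\ell_B(g)&=B\sum_ia_i(g)\hat u_i-2\hat Z-19\sqrt K\,B/N&&\text{(dependent)}.
\end{align*}
Here $\hat Z$ is the sum over $i$ of the sample means of $Z_i=\min\{(C(x_i)-B)_+,\sqrt K B\}$. The experiment outputs the maximum $\ell$ of $0$ and all the accepted $\ell_B$.

For the analysis only, fix $\epsilon>0$ and put
\begin{equation}\label{eq:Hbar}
\bar H=H(\epsilon)\quad\text{(independent)},\qquad \bar H=\sqrt K\,H(\epsilon/K)\quad\text{(dependent)}.
\end{equation}

\begin{lemma}\label{lem:lcb}
Suppose that $\epsilon\le\bar H$ and $2^{\bar T}\ge\bar H\bar T$. With probability at least $1-1/\bar T$, every experiment completed in the epoch satisfies
\begin{equation}\label{eq:lcb}
\theta\cdot g-10^3(\epsilon+\bar H/N)\le\ell(g)\le\theta\cdot g\qquad\text{for all }g\in A.
\end{equation}
\end{lemma}
\begin{IEEEproof}
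Fix an experiment and a scale, and condition on the past and the design. Let $u_i$ and $s_i^2$ be the mean and variance of $y(C(x_i)/B)$, and let $Z=\E\hat Z$. Except with probability $(2K+5^K+2)e^{-L}$,
\begin{gather}
\max_i|\hat s_i-s_i|\le2/\sqrt N,\qquad
\|\hat u-u\|_2\le2\big(\sqrt{2/N}\max_is_i+1/N\big),\label{eq:conc}\\
Z\le2\hat Z+2\sqrt KB/N,\qquad \hat Z\le2Z+\sqrt KB/N.\label{eq:Z}
\end{gather}
The first bound is from~\cite[Thm.~10]{MP}: for $n$ i.i.d.\ samples in $[0,1]$, the sample standard deviation errs by more than $\sqrt{2L/(n-1)}$ with probability at most $2e^{-L}$. The second is Bernstein's inequality applied to each vector of a $\frac12$-net of the unit sphere, of size at most $5^K$. For~\eqref{eq:Z}, note that $\hat Z$ is a sum of independent terms in $[0,\sqrt KB/(NL)]$, and use $\E e^X\le e^{2\E X}$ and $\E e^{-X}\le e^{-\E X/2}$ for $X\in[0,1]$.

There are at most $\bar T$ experiments and $2\bar T$ scales, so the total failure probability is at most $1/\bar T$. Assume that no failure occurs. If all $\hat s_i\le3/\sqrt N$, then \eqref{eq:conc} gives $\|\hat u-u\|_2\le17/N$.

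\emph{Independent links.} At an accepted scale, $u_i,\hat u_i\ge1/3$. By linearity, $\psi_B(g)=-B\sum_ia_i(g)\log u_i$. The Cauchy--Schwarz inequality then gives
\[\psi_B(g)-102B/N\le\ell_B(g)\le\psi_B(g)\le\theta\cdot g.\]
Now take the smallest scale $B\ge\max\{4H(\epsilon),\epsilon N\}$. It exists because $N\le\bar T$. By~\eqref{eq:facts}, $s_i^2\le1/N$ and $u_i>3/4$, so this scale is accepted. Also $\psi_B(g)\ge\theta\cdot g-\epsilon$. Hence $\ell(g)\ge\theta\cdot g-205\epsilon-816\bar H/N$.

\emph{Dependent links.} Evaluate all path costs on one realization $W\ge0$. Then
\begin{equation}\label{eq:pointwise}
W\cdot g\ge\sum_ia_i(g)\min\{C(x_i),B\}-\sum_iZ_i.
\end{equation}
Indeed, if some $Z_i=\sqrt KB$, then the right side is nonpositive, because $\|a(g)\|_1\le\sqrt K$. Otherwise $Z_i=(C(x_i)-B)_+$ for all $i$, and \eqref{eq:pointwise} follows from $W\cdot g=\sum_ia_i(g)C(x_i)$ and $|a_i(g)|\le1$. Taking expectations in~\eqref{eq:pointwise} and using~\eqref{eq:Z} shows that $\ell_B(g)\le\theta\cdot g$ at every accepted scale.

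Now take the smallest scale $B\ge\max\{4H(\epsilon/K),\epsilon N/K\}$. By~\eqref{eq:facts}, it is accepted, $Z\le\epsilon$, and $B\,a(g)\cdot u\ge\theta\cdot g-\epsilon$. Therefore
\[\ell(g)\ge\theta\cdot g-5\epsilon-38\sqrt KB/N\ge\theta\cdot g-81\epsilon-304\bar H/N.\]
\end{IEEEproof}

\subsection{The Policy and Its Regret}

The policy does not know the width in~\eqref{eq:lcb}. It therefore eliminates with a guessed margin $\gamma_j$ at each level $j$. If later experiments eliminate all survivors, the margin was too small, and it is doubled. Fig.~\ref{fig:alg} gives the details.

\begin{figure}[htbp]
\centering
\fbox{\parbox{6in}{
\centerline{\underline{\bf Routing by Reversible Elimination}}
\smallskip
At the start of each epoch, set $N_j=2^{j+7}$ and $\gamma_j=1/N_j$ for $j\ge0$. The margins $\gamma_j$ are shared by all calls in the epoch. Run $\textsc{Search}(0,A_0,\infty)$ until the epoch ends, where $A_0$ is $\Pc$ or the polytope of unit flows.

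\smallskip
$\textsc{Search}(j,A,U)$:
\begin{enumerate}
\item If $A$ is empty, return.
\item Run an experiment of size $N_j$ on $A$, obtaining $\ell$.
\item Set $\tau=\min\{U,\ \min_A\ell+\gamma_j\}$ and $A'=\{g\in A:\ell(g)\le\tau\}$. Prune $A'$ if it is a polytope. Call $\textsc{Search}(j+1,A',\tau)$.
\item If $\tau=U$, return. Otherwise double $\gamma_j$ and go to Step~3.
\end{enumerate}}}
\caption{The routing policy.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
Let $K=2d$, or let $K=O(d\log2d)$ be as in Lemma~\ref{lem:design}(b) when flow polytopes are used. For any $\epsilon>0$, define $\bar H$ by~\eqref{eq:Hbar} and let $\Lambda=\log(2+\bar H+\bar H/\epsilon)$. For all $T\ge2$, the policy in Fig.~\ref{fig:alg} satisfies
\[R(T)\le c\,K\bar H\Lambda^3(\log T+K\log K)+c\,\epsilon T\cdot1\{\epsilon>10^{-4}\Delta\},\]
where $c$ is an absolute constant. The independent version satisfies this for every product law, and the dependent version for every law. On an acyclic graph, the expected number of arithmetic operations and linear programs up to time $T$ is polynomial in $m$ and $T$, as is the size of each program.
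\end{theorem}
\begin{IEEEproof}
All gaps are at most $\bar H$, so we may assume $\epsilon\le\bar H$. An epoch with $2^{\bar T}<\bar H\bar T$ has $\bar T\le2\log_2\bar H$ and costs $O(\bar H\Lambda)$. Consider any other epoch. Let $A_t$ be the active set of the experiment containing slot $t$. The slots of an experiment are fixed before its design is drawn, so Lemma~\ref{lem:design} gives $\E\Delta_{p_t}\le8\E\Gamma(A_t)$. The failure event of Lemma~\ref{lem:lcb} contributes at most $\bar H$ to $\E\sum_t\Gamma(A_t)$. Assume from now on that~\eqref{eq:lcb} holds. Put $\delta_j=10^3(\epsilon+\bar H/N_j)$ and fix an optimal path $p^*$.

\emph{Every call with $U\ge\mu^*$ has $p^*\in A$ and never returns.} The first assertion passes from a call to its children, because $\tau\ge\mu^*$ implies both $U\ge\mu^*$ and $\ell(p^*)\le\tau$. For the second, consider the first such call to return. It cannot return in Step~1. A return in Step~4 would follow the return of a child with the same $U$, which is a contradiction.

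\emph{The margins satisfy $\gamma_j\le2\delta_j$.} This holds initially. When $\gamma_j$ is doubled, a child with $\tau=\min_A\ell+\gamma_j$ has just returned, so $\tau<\mu^*$. Since $\min_A\ell\ge\mu^*-\delta_j$, we had $\gamma_j<\delta_j$ before the doubling.

\emph{Every active set at level $j+1$ has gaps at most $3\delta_j$.} If $U<\mu^*$, then $\tau<\mu^*$. Otherwise $\min_A\ell\le\ell(p^*)\le\mu^*$. In both cases $\tau\le\mu^*+\gamma_j$. Hence every $g\in A'$ has $\theta\cdot g\le\tau+\delta_j\le\mu^*+3\delta_j$.

Let $J=O(\Lambda)$ be the least $j\ge0$ with $\epsilon N_j\ge\bar H$. For $j<J$ we have $N_j\delta_j\le2000\bar H$, so $\gamma_j$ is doubled at most $\log_2(4000\bar H)$ times. The number of calls at level $j+1$ is at most the number at level $j$ plus the number of these doublings. Thus levels $0,\dots,J$ have $O(\Lambda^3)$ calls in total. The experiment of each such call contributes $KLN_j\Gamma(A)\le12000KL\bar H$ to $\sum_t\Gamma(A_t)$.

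At levels above $J$ the gaps are at most $6000\epsilon$. So $\Gamma(A_t)\le6000\epsilon$ there, and $\Gamma(A_t)=0$ if $\epsilon\le10^{-4}\Delta$. The sum of $L$ over the epochs begun by time $T$ is $O(\log T+K\log(2+\log T))=O(\log T+K\log K)$. This proves the regret bound.

Finally, an active polytope has $O(m+\bar T)$ constraints per level, and there are $O(\log\bar T)$ levels. Minimizing $\ell$, pruning, and finding the flows in Lemma~\ref{lem:design}(b) are linear programs. Since $0\le\ell\le\sqrt K2^{\bar T}$ on $A$, a call doubles its margin $O(\bar T+\log K)$ times before it returns or starts a new experiment. As $\bar T\le T^2$, the running time is as claimed.
\end{IEEEproof}

Taking $\epsilon=10^{-4}\Delta$ gives $R(T)=O(\log T)$ for every finite-mean law, whether or not the best path is unique. With~\eqref{eq:moment} it gives~\eqref{eq:intro}, with constants depending on $q$. For dependent links with finite variance, the coefficient of $\log T$ is $\tilde O(d^{3/2}(1+\mu_{\max})+d^{5/2}\sigma^2/\Delta)$. For independent links, taking $\epsilon=\sigma(d^2/T)^{1-1/q}+1/T$ gives the gap-free bound $\sigma d^{2-2/q}T^{1/q}+d^2(1+\mu_{\max})$, up to logarithmic factors.

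\section{Asymptotically Optimal Routing}

We now turn to the leading constant. A policy is \emph{consistent} on a class of laws if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every law in the class.

Nonnegativity allows us to compactify the model. Let $\Nc$ be either the set of all laws on $[0,\infty]^m$ or the set of product laws there. Both sets are weakly compact. Addition is continuous on $[0,\infty]$, so $\nu'\mapsto\nu'_p$ is continuous. Consequently $\mu_p(\nu')$ and $\KL(\nu_p\|\nu'_p)$ are lower semicontinuous in $\nu'$. In particular, the set
\[\Nc(\hat p,\tau)=\{\nu'\in\Nc:\ \mu_p(\nu')\le\tau\text{ for some }p\ne\hat p\}\]
is compact.

\begin{lemma}\label{lem:cert}
For each choice of $\Nc$, there is a policy with $R(T)=O(\log^3T)$ for every finite-mean $\nu\in\Nc$ and with the following property. Suppose that such a $\nu$ has a unique best path $p^*$, and that $\eta\in(0,\infty)^\Pc$ and $\tau>\mu^*$ satisfy
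\begin{equation}\label{eq:sep}
\sum_p\eta_p\KL(\nu_p\|\nu'_p)>1\qquad\text{for all }\nu'\in\Nc(p^*,\tau).
\end{equation}
Then $\limsup R(T)/\log T\le\sum_p\eta_p\Delta_p$.
\end{lemma}
\begin{IEEEproof}
\emph{Certificates.} A certificate consists of a path $\hat p$, rational numbers $\tau$ and $\eta_p>0$, and finitely many tests $(c_i,(\phi^i_p)_{p\in\Pc})$. Here $c_i$ is rational, and $\phi^i_p$ belongs to a fixed countable dense set of continuous functions on $[0,\infty]$. We require that for every $\nu'\in\Nc(\hat p,\tau)$ there is an $i$ with
\begin{equation}\label{eq:valid}
\sum_p\eta_p\log\E_{\nu'_p}e^{\phi^i_p}\le c_i-1.
\end{equation}
Enumerate all certificates. The \emph{size} of a certificate is the maximum of its index, its number of tests, $\sum_p\eta_p$, and all $\|\phi^i_p\|_\infty$.

Under~\eqref{eq:sep}, increase $\eta$ and decrease $\tau$ slightly to make them rational. There is then a certificate with these parameters, with $\hat p=p^*$, and with
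\begin{equation}\label{eq:fit}
\mu^*<\tau,\qquad \sum_p\eta_p\E_{\nu_p}\phi^i_p>c_i\quad\text{for all }i.
\end{equation}
Indeed, the Donsker--Varadhan formula states that $\KL(\nu_p\|\nu'_p)$ is the supremum of $\E_{\nu_p}\phi-\log\E_{\nu'_p}e^\phi$ over continuous $\phi$. For each $\nu'\in\Nc(p^*,\tau)$, it supplies a test that satisfies~\eqref{eq:fit} and satisfies~\eqref{eq:valid} strictly. The latter is an open condition on $\nu'$, so finitely many tests suffice by compactness.

\emph{The policy.} Stage $k=2,3,\dots$ uses fresh samples. For a batch of samples, let $\hat\mu_p$ be the average of $\min\{C(p),\log k\}$. Let $S_i$ be the sum over $p$ of $\eta_p$ times the average of $\phi^i_p(C(p))$.
\begin{enumerate}
\item Sample each path $\lceil\sqrt k\rceil$ times. Consider the certificates of size at most $\log k$ with $\hat\mu_{\hat p}\le\tau-1/\log k$ and all $S_i\ge c_i+1/\log k$. Choose one that minimizes $\sum_p\eta_p(\hat\mu_p-\hat\mu_{\hat p})$. If there is none, skip Step~2.
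\item Compute the $S_i$ from $\lceil\eta_pk\rceil$ new samples of each $p$, and $\hat\mu_{\hat p}$ from $k^2$ further samples. The stage \emph{endorses} $\hat p$ if $\hat\mu_{\hat p}\le\tau$ and all $S_i\ge c_i$.
\item If stages $\lceil\sqrt k\rceil,\dots,k$ all endorse the same path, use it for $T_k=\lceil e^{k^2/2-k}\rceil$ slots. Otherwise \emph{fall back}: sample each path $k^5$ times, and use a path with the smallest $\hat\mu_p$ for $T_k$ slots.
\end{enumerate}

\emph{Errors.} For large $k$, every suboptimal path has $\E\min\{C(p),\log k\}\ge\mu^*+\Delta/2$. Condition on the history through Step~1, and suppose that $\hat p$ is suboptimal. If $\tau<\mu^*$, Hoeffding's inequality bounds the endorsement probability by $e^{-k}$ for large $k$. If $\tau\ge\mu^*$, then $\nu\in\Nc(\hat p,\tau)$. For the test given by~\eqref{eq:valid}, Markov's and Jensen's inequalities yield
\[\Pr(S_i\ge c_i)\le e^{-kc_i}\prod_p\big(\E_{\nu_p}e^{\phi^i_p}\big)^{\eta_pk}\le e^{-k}.\]
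So the probability that stages $\lceil\sqrt k\rceil,\dots,k$ all endorse a suboptimal path is at most $e^{-k^2/2+\sqrt k/2}$. The fallback errs with probability $e^{-\Omega(k^5/\log^2k)}$. Both bounds are summable after multiplication by $T_k$, so the blocks of length $T_k$ cause bounded regret in total. The rest of stage $k$ has $O(k^5)$ slots. If time $T$ lies in stage $k$, then
\begin{equation}\label{eq:kT}
k^2/2\le(1+o(1))\log T.
\end{equation}
This proves $R(T)=O(\log^3T)$.

\emph{The constant.} Fix a certificate satisfying~\eqref{eq:fit}, and let $v=\sum_p\eta_p\Delta_p$ be its cost. The number of statistics in Step~1 and their ranges are polynomial in $\log k$. By Hoeffding's inequality, all are within $1/(2\log k)$ of their expectations with probability $1-k^{-\omega(1)}$. On this event, for large $k$, the fixed certificate qualifies. The chosen certificate then has $\E S_i\ge c_i+1/(2\log k)$ for all $i$, and $\E\hat\mu_{\hat p}\le\tau-1/(2\log k)$.

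By Jensen's inequality, $\nu$ violates~\eqref{eq:valid} for every test of the chosen certificate. Hence $\mu_p>\tau>\E\hat\mu_{\hat p}$ for all $p\ne\hat p$, which forces $\hat p=p^*$ for large $k$. On the same event, $\hat\mu_p-\hat\mu_{p^*}=\Delta_p+o(1)$, and $\Delta_p>0$ for $p\neq p^*$. So the chosen certificate has cost at most $(1+o(1))v$.

By Hoeffding's inequality again, Step~2 endorses $p^*$ with probability $1-k^{-\omega(1)}$. Therefore stage $k$ falls back with probability $k^{-\omega(1)}$. Apart from its last block, it costs at most $vk+o(k)$ in expectation. Summing over the stages and using~\eqref{eq:kT} completes the proof.
\end{IEEEproof}

\subsection{Dependent Links}

Let $\nu$ have a unique best path $p^*$. Let $\mathrm{Alt}(\nu)$ be the set of finite-mean laws $\nu'$ on $[0,\infty)^m$ with $\nu'_{p^*}=\nu_{p^*}$ and $\min_p\mu_p(\nu')<\mu^*$. Define
\[c^*(\nu)=\inf\Big\{\sum_{p\ne p^*}\eta_p\Delta_p:\ \eta_p>0,\ \ \sum_{p\ne p^*}\eta_p\KL(\nu_p\|\nu'_p)\ge1\ \text{ for all }\nu'\in\mathrm{Alt}(\nu)\Big\}.\]

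\begin{theorem}\label{thm:exact}
On any graph, there is a policy that is consistent on all finite-mean laws on $[0,\infty)^m$ and satisfies
\[\lim_{T\to\infty}R(T)/\log T=c^*(\nu)<\infty\]
whenever the best path is unique and $\mu^*>0$. For such $\nu$, every consistent policy has $\liminf R(T)/\log T\ge c^*(\nu)$.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Let $n_p(T)$ count the uses of $p$, and let $\nu'\in\mathrm{Alt}(\nu)$. By consistency, the event $\{n_{p^*}(T)>T/2\}$ has probability $1-o(1)$ under $\nu$ and at most $T^{-1+o(1)}$ under $\nu'$. The chain rule and data processing give
\begin{equation}\label{eq:change}
\sum_{p\ne p^*}\E_\nu[n_p(T)]\,\KL(\nu_p\|\nu'_p)\ge(1-o(1))\log T.
\end{equation}
If $\liminf R(T)/\log T$ is finite, take a subsequence that attains it and along which $\E n_p(T)/\log T\to\eta_p$ for all $p\ne p^*$. By~\eqref{eq:change}, $(\eta_p+\beta)_p$ is feasible for every $\beta>0$. This proves the lower bound. Applying it to the dependent version in Theorem~\ref{thm:main} shows that $c^*(\nu)<\infty$.

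\emph{Upper bound.} Use Lemma~\ref{lem:cert} with the set of all laws. Let $(\eta_p)_{p\ne p^*}$ be $1+\beta$ times a feasible vector. It suffices to show that~\eqref{eq:sep} holds with $\eta_{p^*}=n$ and $\tau=\mu^*+1/n$ for some $n$. If it fails for all $n$, then compactness and lower semicontinuity give $\nu'\in\Nc$ and $p'\ne p^*$ with
\[\nu'_{p^*}=\nu_{p^*},\qquad \mu_{p'}(\nu')\le\mu^*,\qquad \sum_{p\ne p^*}\eta_p\KL(\nu_p\|\nu'_p)\le1.\]
We modify $\nu'$ twice, using a small $\alpha>0$.

First, each link outside $p^*\cup p'$ independently keeps its value $w$ with probability $e^{-\alpha w}$ and is otherwise reset to $0$. All means are now finite, and the laws of $p^*$ and $p'$ are unchanged. The new law of any path $p$ dominates the measure $e^{-\alpha z}\nu'_p(dz)$, so its divergence grows by at most $\alpha\mu_p$.

Second, mix in with weight $\alpha$ the law that puts a cost distributed as $\nu_{p^*}$ on one link of $p^*\setminus p'$ and $0$ on all other links. The law of $p^*$ is unchanged, the mean of $p'$ is at most $(1-\alpha)\mu^*$, and each divergence grows by at most $-\log(1-\alpha)$.

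The result lies in $\mathrm{Alt}(\nu)$. For small $\alpha$ its weighted divergence is below $1+\beta$, which contradicts the choice of $\eta$.
\end{IEEEproof}

\subsection{Independent Links}

\begin{theorem}\label{thm:linear}
On any graph, there is a policy that is consistent on the finite-mean product laws and satisfies
\[\limsup_{T\to\infty}R(T)/\log T\le2400\,d\,H(\Delta/4)\]
whenever the best path is unique. Conversely, let $d\ge2$, $\Delta>0$ and $b\ge\max\{1,4\Delta\}$. There is a product law on $d$ parallel links, with gap $\Delta$ and $H(\Delta/4)\le8b$, on which every policy consistent on this class has $\liminf R(T)/\log T\ge(d-1)b/6$.
\end{theorem}
\begin{IEEEproof}
Put $B=4H(\Delta/4)$ and $w_p=\max\{\Delta_p,\Delta\}\le B/4$. Apply Lemma~\ref{lem:design}(a) to the vectors $p/w_p$. This gives paths $x_1,\dots,x_{2d}$, and we write $w_i=w_{x_i}$. Let $\eta_p$ be $300B/w_p$ times the multiplicity of $p$ in this list, plus an arbitrarily small positive number. Up to that addition, $\sum_p\eta_p\Delta_p\le600dB$. It remains to verify~\eqref{eq:sep} for product laws with $\tau=\mu^*+\Delta/2$.

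Suppose that $\nu'\in\Nc(p^*,\tau)$ violates it. Let $h_i^2=\int(\sqrt{d\nu_{x_i}}-\sqrt{d\nu'_{x_i}})^2$, which is at most $\KL(\nu_{x_i}\|\nu'_{x_i})$. Then $\sum_iBh_i^2/w_i\le1/300$. Let $u_i$ and $u_i'$ be the means of $y=e^{-C(x_i)/B}$ under $\nu$ and $\nu'$. By~\eqref{eq:facts}, the variance of $y$ under $\nu$ is $s_i^2\le\Delta/(4B)$. Applying Cauchy--Schwarz to $\int(y-u_i)(d\nu'_{x_i}-d\nu_{x_i})$ gives
\[|u_i'-u_i|\le h_i(2s_i+h_i)\le2h_i\sqrt{w_i/B}<1/4.\]
Thus $u_i,u_i'\ge1/2$. Writing $\psi'_B$ for $\psi_B$ under $\nu'$, we get $|\psi_B(x_i)-\psi'_B(x_i)|\le4h_i\sqrt{Bw_i}$. The $x_i$ cover all links, so $\psi'_B$ is finite and linear. For every path $p$, therefore,
\[\frac{|\psi_B(p)-\psi'_B(p)|}{w_p}\le\Big(\sum_i\frac{16Bh_i^2}{w_i}\Big)^{1/2}<\frac14.\]
But some $p\ne p^*$ has $\psi'_B(p)\le\mu_p(\nu')\le\mu^*+\Delta/2$, while $\psi_B(p)\ge\mu_p-\Delta/4$. The difference is at least $w_p/4$, a contradiction.

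For the converse, let the first link cost $\Delta$ surely. Let each other link cost $b$ with probability $2\Delta/b$ and $0$ otherwise. The variances are at most $2\Delta b$, so $H(\Delta/4)\le8b$. Lowering the probability on one link to $\Delta/(2b)$ makes that link optimal. The divergence is at most the corresponding $\chi^2$-divergence, which is at most $6\Delta/b$. Apply~\eqref{eq:change} to each of the $d-1$ links.
\end{IEEEproof}

The same example has $H(10^{-4}\Delta)=O(b)$. Hence the coefficient of $\log T$ in Theorem~\ref{thm:main} is also worst-case optimal for independent links, up to logarithmic factors.

\section{Conclusion}

For nonnegative link costs, finite means are enough for logarithmic regret under end-to-end feedback, and no tail or gap information is needed. With independent links, the coefficient of $\log T$ is linear in the dimension of the path set under every tail. With dependent links, the exact optimal constant is attainable. We have not determined how that constant grows with $d$ in the worst case, or whether it can be attained in polynomial time.

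\end{document}
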